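# Second-order analysis for the optimal control of quasilinear magnetostatic fields in saturating polyhedral ferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of the quasilinear $H(\operatorname{curl})$-elliptic equation of magnetostatics by divergence-free currents. The ferromagnet is homogeneous and isotropic, obeys a saturating $C^2$ material law, and fills a Lipschitz polyhedron that is separated from the coil and from the outer boundary. We prove that the control-to-state operator is twice continuously Fréchet differentiable in $L^2$, with no restriction on the angles, the material contrast, or the size of the current. The proof rests on a structural property of the nonlinear field: on most small scales around an edge, either the material is saturated or the field transverse to the edge nearly vanishes. As a consequence, the linearized fields in the iron belong to $L^q$ for some $q>3$. We deduce no-gap second-order optimality conditions and show that, for an open and dense set of desired states, the optimal control is unique and has quadratic growth. For these desired states, lowest order edge elements on fitted quasi-uniform meshes converge with twice the previously known order, up to a logarithmic factor in the convex case. Twice differentiability can fail for two iron cubes that share an edge.

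**Key words.** optimal control, quasilinear magnetostatics, saturation, edge singularities, second-order optimality conditions, edge elements, error estimates

**AMS subject classifications.** 49K20, 35B65, 35Q60, 65N30

## 1. Introduction

Iron cores and pole pieces have sharp edges, and their permeability drops to that of air when the field becomes strong. Since the field concentrates at edges, the nonlinearity and the geometric singularities act in the same place. This paper is concerned with the effect of their interaction on optimal control.

Let $\Omega\subset\mathbb R^3$ contain a coil $\Omega_c$ and a ferromagnet $\Omega_s$, and let $\nu$ be the magnetic reluctivity. For $y_d\in L^2(\Omega)$ and $\kappa>0$, we consider

$$\min\ \frac12\int_\Omega|y-y_d|^2\,dx+\frac\kappa2\int_{\Omega_c}|u|^2\,dx,\tag{P}$$

where the vector potential $y$ solves

$$\operatorname{curl}\big(\nu(x,|\operatorname{curl}y|)\operatorname{curl}y\big)=\chi_{\Omega_c}u,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y\times n=0\ \text{ on }\partial\Omega,\tag{1.1}$$

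and the current $u$ is divergence-free in $\Omega_c$ with zero normal trace.

Problem (P) was introduced by Yousept [22]. He proved Gâteaux differentiability of the control-to-state operator, derived the first-order conditions, and obtained the edge element estimate

$$\|\bar u-\bar u_h\|_{L^2(\Omega_c)}\le ch^{(1+2\epsilon)/4},\tag{1.2}$$

where $\epsilon\in(0,1/2]$ depends on $\Omega$ and $\Omega_c$. This estimate assumes two properties of the unknown solution. The first is quadratic growth, and the second-order analysis needed to justify it is left open in [22, Remark 5.7]. The second is $\operatorname{curl}\bar y\in H(\operatorname{curl})$. For a ferromagnet in air, this holds only if the field vanishes in the iron (Remark 5.2).

The obstacle to a second-order theory is the term

$$\int_{\Omega_s}D^2F(B)[b_1,b_2]\cdot b_3\,dx\tag{1.3}$$

in the formal second derivative. Here $F$ is the material law, $B=\operatorname{curl}y$, and the $b_i$ solve linearized equations with coefficient $DF(B)$. To control (1.3), one needs $b_i\in L^3$. The coefficient is anisotropic and has no known modulus of continuity at the edges. The theory for measurable coefficients only gives an exponent that tends to $2$ as the contrast grows.

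Under Assumptions 2.1 and 2.2 below, which describe a saturating Lipschitz-polyhedral ferromagnet surrounded by air, we prove the following.

1. The linearized fields belong to $L^q(\Omega_s)$ for some $q>3$ (Theorem 3.8), and the control-to-state operator is of class $C^2$ (Theorem 4.1).
2. Quadratic growth at a stationary control is equivalent to positivity of the second derivative (Theorem 4.2). For an open and dense set of $y_d$, the optimal control is unique and has this property (Theorem 4.3).
3. For such $y_d$ and fitted quasi-uniform meshes, the right-hand side of (1.2) can be replaced by $c(h^{1/2+\epsilon}+h|\log h|^{1/2})$ (Theorem 5.1).

No regularity or smallness of the solution is assumed. The geometry and the material law of the experiment in [22, section 6] are covered. The Lipschitz condition on the iron cannot simply be dropped: for two cubes with a common edge, twice differentiability can fail once the initial relative permeability exceeds $7+4\sqrt3$ (Theorem 6.1). Curved edges and junctions of several magnetic materials are not treated.

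The main idea is as follows. Blowing up the field at an edge leads to a planar problem in which the field is refracted, nonlinearly, at two rays. The composition of the two refractions has an invariant density. This turns the Jacobian of the field into a boundary term and bounds the Dirichlet integral of the field over the whole unsaturated region. Hence, on most scales, the linearized coefficient is close to a piecewise constant one that is isotropic across the edge. For such coefficients the edge exponent exceeds $1/2$ at every contrast. At the vertices, any positive Hölder exponent suffices for integrability beyond $L^3$, and the De Giorgi–Nash theorem provides one.

First-order conditions for scalar equations with gradient-dependent coefficients go back to Casas and Fernández [5]. Second-order theories for coefficients that depend on the state itself are developed in [6, 9]. Later work on quasilinear magnetostatics includes the control of variational inequalities [7], adaptive edge elements [21], and higher order elements for the state equation [11]. The singularities of linear interface problems, including the bound $1/2$ for two materials, are described in [10, 14]. Knees [15] proved fractional Sobolev regularity for solutions of quasilinear transmission problems on polyhedra, whereas (1.3) calls for regularity of the linearization. The use of the behavior of a nonlinearity at infinity to gain regularity goes back to Chipot and Evans [8]. We know of no earlier second-order theory for (P) that allows the iron to have edges.

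Section 2 collects the assumptions. Section 3 contains the regularity theory, section 4 the second-order analysis, and section 5 the error estimate. The counterexample is given in section 6.

## 2. Preliminaries

We use the same notation for scalar and vector-valued spaces. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and controls are extended by zero. Balls in $\mathbb R^3$ and discs in $\mathbb R^2$ are denoted by $\mathbb B_t$ and $\mathbb D_t$. We write $v_D$ for the mean of $v$ over $D$ and set
$$[v]_{s,D}=\Big(\frac1{|D|}\int_D|v|^s\Big)^{1/s}.$$
The vacuum reluctivity is normalized to $1$.

**Assumption 2.1.** The sets $\Omega$ and $\Omega_c$ are bounded Lipschitz polyhedra, $\partial\Omega$ is connected, and $\overline\Omega_c\subset\Omega$. The set $\Omega_s$ is a finite union of Lipschitz polyhedra with disjoint closures, and $\overline\Omega_s\subset\Omega\setminus\overline\Omega_c$.

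**Assumption 2.2.** We have $\nu(x,s)=1$ outside $\Omega_s$ and $\nu(x,s)=\hat\nu(s)$ in $\Omega_s$, where $\hat\nu$ is continuous. With $F(\xi)=\hat\nu(|\xi|)\xi$, the following hold:

(i) $F\in C^2(\mathbb R^3)$, $D^2F$ is bounded, and $\Lambda^{-1}I\le DF\le\Lambda I$ for some $\Lambda>1$;

(ii) $\hat\nu(s)<1$ for all $s\ge0$;

(iii) $F(\xi)-\xi$ is bounded, and $DF(\xi)\to I$ as $|\xi|\to\infty$.

Condition (ii) says that iron is more permeable than air, and (iii) expresses saturation. An example is $\hat\nu(s)=1-\theta e^{-\gamma s^2}$ with $0<\theta<1$ and $\gamma>0$. Both assumptions are in force through section 5. They imply Assumptions 2.1, 3.4, and 4.1 of [22]. The inverse $a=F^{-1}$ also satisfies (i) and (iii), and $a(\xi)=\mu(|\xi|)\xi$ with $1<\mu\le\Lambda$. We let $F(x,\cdot)$ and $a(x,\cdot)$ equal $F$ and $a$ in the iron and the identity elsewhere.

The state and control spaces are

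$$Z=\{y\in H_0(\operatorname{curl}):\operatorname{div}y=0\},\qquad U=\{u\in L^2(\Omega_c):u\perp\nabla H^1(\Omega_c)\}.$$

The space $Z$ is compactly embedded in $L^2(\Omega)$, and $\|\operatorname{curl}\cdot\|$ is an equivalent norm on it. Let $P$ denote restriction to $\Omega_c$ followed by orthogonal projection onto $U$. For $u\in U$, let $S(u)\in Z$ be the solution of (1.1), let $f(u)$ be the reduced cost, and put

$$B=\operatorname{curl}S(u),\qquad H=F(x,B),\qquad N=DF(x,B),\qquad A=N^{-1}=Da(x,H).$$

We write $B(u)$ and $N(u)$ when the control matters. The self-adjoint operator $K(u)$ on $L^2(\Omega)$ is defined by $K(u)g\in Z$ and

$$(N\operatorname{curl}K(u)g,\operatorname{curl}v)=(g,v)\qquad\forall v\in Z.\tag{2.1}$$

By [22, Proposition 3.7] and its proof, $S:U\to Z$ is Lipschitz, and its difference quotients at $u$ in the direction $v$ converge weakly in $Z$ to $K(u)v$. The gradient of $f$ in $U$ is

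$$\nabla f(u)=\kappa u+Pp,\qquad p=K(u)(S(u)-y_d).\tag{2.2}$$

Next we fix the geometric notation. Let $r(x)$ and $\rho(x)$ be the distances from $x$ to the edges and to the vertices of $\Omega_s$. Let $\mathcal O$ and $\mathcal O'$ be the neighborhoods of $\Omega_s$ of widths $t_0$ and $4t_0$. We choose $t_0$ so small that $\overline{\mathcal O'}\subset\Omega\setminus\overline\Omega_c$ and that $\Omega_s$ coincides with a cone within distance $t_0$ of each vertex.

A ball is *flat* if it meets $\partial\Omega_s$ in a plane disc or not at all. There is $c_0\in(0,1/2)$ such that, for $x\in\mathcal O'$, we have $c_0\rho(x)\le t_0$ and the ball $\mathbb B_{c_0r(x)}(x)$ is flat. We may also assume that, if $x$ lies on an edge, then $\Omega_s$ coincides in $\mathbb B_{c_0\rho(x)}(x)$ with a wedge. In suitable coordinates this wedge is $W\times\mathbb R$, where

$$W=\{(t\cos\vartheta,t\sin\vartheta):t>0,\ |\vartheta|<\omega/2\},\qquad\omega\in(0,2\pi)\setminus\{\pi\}.$$

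The symbol $\tilde\nabla$ denotes the gradient taken separately in iron and air.

Finally, let $A$ be any measurable symmetric matrix field with $\Lambda^{-1}I\le A\le\Lambda I$. By the De Giorgi–Nash theorem [12, Chapter 8] and Caccioppoli's inequality, there are $\alpha\in(0,1/2)$ and $c$, depending only on $\Lambda$, such that $H^1$-solutions of $\operatorname{div}(A(\nabla z+k))=0$ in $\mathbb B_t$ satisfy

$$\operatorname*{osc}_{\mathbb B_s}z+s[\nabla z]_{2,\mathbb B_s}\le c\Big(\frac st\Big)^\alpha\Big([z-z_{\mathbb B_t}]_{2,\mathbb B_t}+t[k]_{6,\mathbb B_t}\Big),\qquad s\le\frac{3t}4.\tag{2.3}$$

If $k=0$, we call $z$ *$A$-harmonic*.

## 3. Regularity

In this section, $u$ ranges over a bounded subset of $U$. Constants may depend on this set, the geometry, and the material law.

### 3.1. Estimates away from the edges

**Lemma 3.1.** *For every $s<\infty$ and every ball $\mathbb B\subset\mathcal O'$,*

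$$[H-H_{\mathbb B}]_{s,\mathbb B}+[B-B_{\mathbb B}]_{s,\mathbb B}\le c(s).\tag{3.1}$$

*Proof.* The magnetization $B-H$ is bounded and vanishes outside $\Omega_s$. By Calderón–Zygmund theory, the field $H^0=-\nabla\Delta^{-1}\operatorname{div}(B-H)$ is bounded in $BMO(\mathbb R^3)\cap L^2(\mathbb R^3)$. The difference $H-H^0$ is curl-free and divergence-free in $\Omega\setminus\overline\Omega_c$ and is bounded in $L^2$. It is therefore harmonic there and uniformly bounded in $\mathcal O'$. The John–Nirenberg inequality gives (3.1). ∎

**Lemma 3.2.** *Let $\mathbb B_t\subset\mathcal O'$.*

(a) *If the interface in $\mathbb B_t$ is invariant in the direction $e$, then $H\cdot e$ is locally $A$-harmonic in $\mathbb B_t$.*

*If $\mathbb B_t$ is flat, the following also hold.*

(b) *In $\mathbb B_{t/2}$, we have $|\tilde\nabla H|\le c/t$, and every $A$-harmonic function $z$ in $\mathbb B_t$ satisfies $|\nabla z|\le ct^{-1}\operatorname{osc}_{\mathbb B_t}z$.*

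(c) *If $b\in L^2(\mathbb B_t)$, $\operatorname{div}b=0$, and $\operatorname{curl}(Nb)=j\in L^2(\mathbb B_t)$, then*
$$\|\tilde\nabla b\|_{L^2(\mathbb B_{t/2})}\le c\big(t^{-1}\|b\|_{L^2(\mathbb B_t)}+\|j\|_{L^2(\mathbb B_t)}\big).$$

The proof uses standard arguments and is given in the appendix. In particular,

$$|\tilde\nabla H|+|\tilde\nabla B|\le C_0/r\qquad\text{in }\mathcal O.\tag{3.2}$$

### 3.2. The planar problem

Let the iron fill $W\times\mathbb R$, and write $x=(x',x_3)$. A *planar field* is a field $H(x)=(V(x'),\beta)$, with constant $\beta$, such that off the $x_3$-axis $V$ is piecewise locally Lipschitz and

$$|\tilde\nabla V|\le C_0/|x'|,\qquad\operatorname{curl}H=0,\qquad\operatorname{div}a(x,H)=0.$$

Put $\sigma_1=\sin(\omega/2)$ and $\sigma_2=\cos(\omega/2)$. The rays $\ell_1=\{\vartheta=-\omega/2\}$ and $\ell_2=\{\vartheta=\omega/2\}$ have the normals $n_1=(\sigma_1,\sigma_2)$ and $n_2=(-\sigma_1,\sigma_2)$. By the transmission conditions, if $\xi$ is the trace of $V$ on $\ell_j$ from the iron, then the trace from the air is

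$$R_j\xi=\xi+m(\xi)(\xi\cdot n_j)n_j,\qquad m(\xi)=\mu\big(\sqrt{|\xi|^2+\beta^2}\big)-1>0.\tag{3.3}$$

By Assumption 2.2(iii), the jumps $R_j\xi-\xi$ are bounded. Hence

$$\operatorname*{osc}_{\delta t\le|x'|\le t}V\le c(1+|\log\delta|),\qquad t>0,\quad 0<\delta\le1.\tag{3.4}$$

The map $R_j$ keeps the tangential component fixed. Its normal component has normal derivative in $[\Lambda^{-1},\Lambda]$. Thus $R_j$ is an orientation-preserving $C^2$-diffeomorphism of $\mathbb R^2$, and $|\xi|\le|R_j\xi|\le\Lambda|\xi|$.

**Lemma 3.3.** *Let $M>0$ and $|\beta|\le M$. There are Borel functions $\psi,\psi_W\ge0$ on $\mathbb R^2$ such that*

$$\psi_W=(\psi\circ R_1)\det DR_1=(\psi\circ R_2)\det DR_2.\tag{3.5}$$

*Both functions are bounded on bounded sets and have a positive lower bound on $\{0<|\zeta|\le M\}$. These bounds are uniform in $\beta$.*

*Proof.* Let $R=R_1\circ R_2^{-1}$. The functions $\log\det DR_j$ are Lipschitz, and both equal $\log\mu(|\beta|)$ at the origin. Consequently,

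$$|\log\det DR^{\pm1}(\zeta)|\le c|\zeta|.\tag{3.6}$$

By (3.3), we have $R\zeta=Y(m)\zeta$ with $m=m(R_2^{-1}\zeta)$, where

$$Y(m)=(I+mn_1n_1^T)(I+mn_2n_2^T)^{-1}=\begin{pmatrix}d&e_1\\e_2&d\end{pmatrix},$$

$$d=1+\frac{m^2\sin^2\omega}{2(1+m)},\qquad e_i=\frac{m(1+m\sigma_i^2)}{1+m}\sin\omega.$$

Since $\det Y(m)=1$, the inverse matrix is obtained by changing the signs of $e_1$ and $e_2$.

Let $|\zeta|_1=|\zeta_1|+|\zeta_2|$ and $\mathcal C_\pm=\{\zeta:\pm\zeta_1\zeta_2\sin\omega\ge0\}$. The signs of the entries show that $R^{\pm1}$ maps $\mathcal C_\pm$ into itself. Moreover, $m$ has a positive lower bound on bounded sets and $\sin\omega\ne0$. Thus, for each $L$, there is $\gamma=\gamma(L,M)>0$ such that

$$|R^{\pm1}\zeta|_1\ge(1+\gamma)|\zeta|_1\qquad\text{for }\zeta\in\mathcal C_\pm,\ |\zeta|_1\le L.$$

Consider an orbit $(R^k\zeta)_{k\in\mathbb Z}$ with $\zeta\neq0$. There is $k_0\in\mathbb Z\cup\{\pm\infty\}$ such that it lies in $\mathcal C_-$ for $k<k_0$ and in $\mathcal C_+$ for $k\ge k_0$. Its norm decreases on the first range and increases on the second. It follows that the orbit is unbounded, that $I_L=\{k:|R^k\zeta|_1\le L\}$ is an interval of integers, and, by summing two geometric series, that

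$$\sum_{k\in I_L}|R^k\zeta|_1\le c(L,M).\tag{3.7}$$

By (3.6), (3.7), and the chain rule,

$$|\log\det DR^k(\zeta)|\le c(L,M)\qquad\text{whenever }0,k\in I_L.\tag{3.8}$$

Put $L_0=2\Lambda M$, let $\chi$ be the indicator function of the shell $\{L_0<|\zeta|_1\le2\Lambda L_0\}$, and define

$$\psi(\zeta)=\sum_{k\in\mathbb Z}\chi(R^k\zeta)\det DR^k(\zeta).$$

By (3.7), the number of nonzero terms is uniformly bounded. By (3.8), $\psi$ is therefore bounded on bounded sets. Since $|R^{\pm1}\zeta|_1\le2\Lambda|\zeta|_1$, every orbit through $\{0<|\zeta|_1\le L_0\}$ meets the shell. Hence (3.8) gives a positive lower bound for $\psi$ on this set. Shifting the summation index gives $(\psi\circ R)\det DR=\psi$. This is the second equality in (3.5), and the first defines $\psi_W$. The bounds for $\psi_W$ follow from those for $\psi$. ∎

The next estimate is the core of the paper. The bound $|\tilde\nabla V|\le C_0/|x'|$ alone would allow every dyadic annulus to contribute a fixed amount to the integral.

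**Proposition 3.4.** *For every $M>0$, all planar fields satisfy*

$$\int_{\{x'\in\mathbb R^2:\,|H|\le M\}}|\tilde\nabla V|^2\,dx'\le c(M).$$

*Proof.* We may assume $|\beta|\le M$. In each material, $\nabla V$ is symmetric and $\sum_{i,j\le2}A_{ij}\partial_iV_j=0$. Its eigenvalues thus have opposite signs and comparable moduli. This gives the classical inequality (cf. [12, Chapter 12])

$$|\tilde\nabla V|^2\le-c\det\tilde\nabla V.\tag{3.9}$$

Let $t_1<t_2$ be the radii of two circles about the origin that meet $\{|H|\le M\}$. By (3.4), $|V|\le M+c$ on both circles. Let $G_W$ and $G$ be the iron and air sectors between them.

For a closed Lipschitz curve $\Gamma$, set $J(\psi,\Gamma)=\int_{\mathbb R^2}\psi(\zeta)\operatorname{ind}(\Gamma,\zeta)\,d\zeta$, where $\operatorname{ind}$ is the winding number. The degree formula for Lipschitz maps gives

$$\int_{G_W}\psi_W(V)\det\nabla V+\int_G\psi(V)\det\nabla V=J(\psi_W,V(\partial G_W))+J(\psi,V(\partial G)).\tag{3.10}$$

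Orientation-preserving diffeomorphisms of the plane preserve winding numbers. By (3.5) and a change of variables,

$$J(\psi,R_j\Gamma)=J(\psi_W,\Gamma),\qquad j=1,2.\tag{3.11}$$

Let $\Gamma_j$ be the curve traced by the iron values of $V$ along $\ell_j$, from $t_1$ to $t_2$. Apart from the images of circular arcs, $V(\partial G_W)$ consists of $\Gamma_1-\Gamma_2$, and $V(\partial G)$ consists of $R_2\Gamma_2-R_1\Gamma_1$. In both, replace $\Gamma_j$ by the straight segment $\Gamma_j'$ with the same endpoints. By (3.11), applied to the closed curves $\Gamma_j-\Gamma_j'$, this leaves the right-hand side of (3.10) unchanged.

The images of the arcs have length at most $2\pi C_0$. After the replacement, both closed curves therefore have length at most $c(M)$ and lie in a disc of radius $c(M)$ about the origin. Since $\int|\operatorname{ind}(\Gamma,\cdot)|\le c\,\operatorname{length}(\Gamma)^2$, the modulus of (3.10) is at most $c(M)$.

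Now use (3.9), the lower bounds in Lemma 3.3, and the fact that $\tilde\nabla V=0$ almost everywhere on $\{V=0\}$. This bounds the part of the integral between the two circles. As the bound is independent of $t_1$ and $t_2$, the assertion follows. ∎

### 3.3. Decay at the edges

A *model coefficient* $A_*$ equals $\operatorname{diag}(\mu_1,\mu_1,\mu_2)$ in $W\times\mathbb R$ and $I$ outside, where $\mu_1,\mu_2\in[\Lambda^{-1},\Lambda]$. A ball $\mathbb B$ centered on the edge is *$\eta$-good* if $[A-A_*]_{2,\mathbb B}<\eta$ for some model coefficient. Otherwise it is *$\eta$-bad*. We now return to the field generated by $u$.

**Proposition 3.5.** *For $\theta,\eta\in(0,1)$, there is $n_0\in\mathbb N$ with the following property. For every $n\in\mathbb N$, there is $\tau\in(0,c_0)$ such that, if $x_0$ lies on an edge and $0<t\le\tau\rho(x_0)$, then at most $n_0$ of the balls $\mathbb B_{\theta^kt}(x_0)$, $0\le k<n$, are $\eta$-bad.*

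*Proof.* It suffices to treat one edge.

*Step 1: planar fields.* We find $n_0$ such that, for every planar field, at most $n_0$ of the balls $\mathbb B_{\theta^k}(0)$ are $\eta$-bad. Since $A$ is bounded, there is $\delta>0$ such that $\mathbb B_{\theta^k}$ is $\eta$-good as soon as $|A-A_*|\le\eta/2$ on the annulus $\mathcal A_k=\{\delta\theta^k\le|x'|\le\theta^k\}$.

By saturation, there is $M_0$ such that this holds with $A_*=I$ if $|H|\ge M_0$ on $\mathcal A_k$. On each of the remaining annuli, (3.4) gives $|H|\le M$, with $M$ depending on $M_0$ and $\delta$. The annuli have bounded overlap. By Proposition 3.4, for any $\gamma>0$, all but at most $c/\gamma$ of the remaining annuli satisfy $\int_{\mathcal A_k}|\tilde\nabla V|^2\le\gamma$.

Rescale such an annulus to unit size. Then $V$ is uniformly Lipschitz on its two sectors. By Poincaré's inequality, $V$ is uniformly within $o(1)$ of a constant on each sector, where $o(1)\to0$ as $\gamma\to0$, independently of the field and of $k$. Let $\xi$ be the constant in the iron. The air sector borders both rays, so (3.3) yields

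$$m(\xi)\sin\omega\,(\xi_2,\xi_1)=R_1\xi-R_2\xi=o(1).$$

As $m$ has a positive lower bound on bounded sets, $\xi=o(1)$. In the iron sector, $A$ is thus within $o(1)$ of $Da(0,0,\beta)$, which has the form $\operatorname{diag}(\mu_1,\mu_1,\mu_2)$. Fixing a small $\gamma$ determines $n_0$.

*Step 2: blow-up.* Suppose that no $\tau$ exists for some $n$. Then there are controls $u_i$, edge points $x_i$, and radii $t_i$ with $t_i/\rho(x_i)\to0$ for which the same $n_0+1$ indices $k$ are bad. Set $H^i(x)=H(u_i)(x_i+t_ix)$. These fields have uniformly bounded jumps, and $|\tilde\nabla H^i|\le C_0/|x'|$ on balls that exhaust $\mathbb R^3$.

Along a subsequence, one of two cases occurs. In the first, $|H^i|\to\infty$ locally uniformly off the axis. Then the rescaled coefficients tend to $I$ almost everywhere, so the balls in question are eventually good. This is a contradiction.

In the second case, $H^i$ converges piecewise and locally uniformly off the axis to a field $H^\infty$, which inherits the gradient bound and the field equations. Lemma 3.2(a), (2.3), and (3.1) give, for each $L$,

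$$\operatorname*{osc}_{\mathbb B_L}H_3^i\le c\big(Lt_i/\rho(x_i)\big)^\alpha\to0.$$

Thus $H_3^\infty$ is constant, and $\partial_3H^\infty=\nabla H^\infty_3=0$. Hence $H^\infty$ is a planar field. The rescaled coefficients converge in $L^2_{\rm loc}$, so $H^\infty$ has $n_0+1$ bad balls. This contradicts Step 1. ∎

For model coefficients we need a uniform version of a known fact (cf. [10]). Put

$$\lambda_\omega=\frac{\pi}{\max\{\omega,2\pi-\omega\}}\in\Big(\frac12,1\Big).$$

**Lemma 3.6.** *If $z$ is $A_*$-harmonic in $\mathbb B_1(0)$, then $\operatorname{osc}_{\mathbb B_t}z\le c_*t^{\lambda_\omega}\operatorname{osc}_{\mathbb B_1}z$ for $t\le1$, where $c_*=c_*(\Lambda,\omega)$.*

*Proof.* Let $\operatorname{osc}_{\mathbb B_1}z=1$. The derivatives $\partial_3z$ and $\partial_3^2z$ are locally $A_*$-harmonic and hence bounded by $c$ in $\mathbb B_{3/4}$. For almost every $|x_3|<1/2$, the function $z(\cdot,x_3)$ thus solves $\operatorname{div}(\mu_*\nabla z)=g$ in $\mathbb D_{1/2}$ with $|g|\le c$. Here $\mu_*=\mu_1$ in $W$ and $\mu_*=1$ outside.

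With $\omega'=2\pi-\omega$, the transfer matrix of $-(\mu_*\Phi')'=\lambda^2\mu_*\Phi$ around the unit circle has determinant $1$ and trace

$$2\cos\lambda\omega\cos\lambda\omega'-(\mu_1+\mu_1^{-1})\sin\lambda\omega\sin\lambda\omega'.$$

For $0<\lambda\le\lambda_\omega$, both sines are nonnegative, so the trace is at most $2\cos2\pi\lambda<2$. The first positive periodic eigenvalue therefore exceeds $\lambda_\omega^2$.

Let $E(t)=\int_{\mathbb D_t}\mu_*|\nabla_{x'}z|^2$, and let $z_t$ be the $\mu_*$-weighted mean of $z$ on $\partial\mathbb D_t$. Testing with $z-z_t$ and using the eigenvalue bound, we obtain

$$E(t)\le\int_{\partial\mathbb D_t}\mu_*(z-z_t)\partial_nz+ct^2\le\frac t{2\lambda_\omega}E'(t)+ct^2.$$

Caccioppoli's inequality gives $E(1/4)\le c$. Since $\lambda_\omega<1$, integration yields $E(t)\le ct^{2\lambda_\omega}$ for $t\le1/4$. The local maximum estimate in two dimensions then gives $\operatorname{osc}_{\mathbb D_t}z(\cdot,x_3)\le c(E(2t)^{1/2}+t^2)\le ct^{\lambda_\omega}$ for $t\le1/8$. Together with $|\partial_3z|\le c$, this proves the lemma. ∎

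**Theorem 3.7.** *Let $x_0$ lie on an edge with opening $\omega$, let $0<\lambda<\lambda_\omega$, and let $0<s\le t\le c_0\rho(x_0)$. Every $A$-harmonic function $z$ in $\mathbb B_t(x_0)$ satisfies*

$$\operatorname*{osc}_{\mathbb B_s(x_0)}z\le c(\lambda)\Big(\frac st\Big)^\lambda\operatorname*{osc}_{\mathbb B_t(x_0)}z.$$

*Proof.* Choose $\lambda'\in(\lambda,\lambda_\omega)$ and $\theta\le1/2$ with $c_*\theta^{\lambda_\omega}<\theta^{\lambda'}$. There is $\eta>0$ such that, on every $\eta$-good ball $\mathbb B_s$,

$$\operatorname*{osc}_{\mathbb B_{\theta s}}z\le\theta^{\lambda'}\operatorname*{osc}_{\mathbb B_s}z.\tag{3.12}$$

Otherwise, rescaling would give coefficients converging in $L^2(\mathbb B_1)$ to a model coefficient, and solutions with oscillation $1$ that violate (3.12). After subtracting constants, (2.3) would give a subsequence converging locally uniformly and weakly in $H^1_{\rm loc}$. Its limit would contradict Lemma 3.6.

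Take $n_0$ from Proposition 3.5, choose $n$ with $\lambda'(n-n_0)\ge\lambda n$, and take the corresponding $\tau$. We apply (3.12) on the good balls and use the monotonicity of the oscillation on the bad ones. This gives

$$\operatorname*{osc}_{\mathbb B_{\theta^ns}}z\le\theta^{\lambda n}\operatorname*{osc}_{\mathbb B_s}z\qquad\text{for }s\le\min\{t,\tau\rho(x_0)\}.$$

Iteration, starting from $s=\tau t/c_0$, completes the proof. ∎

### 3.4. The linearized equation

Let $\mathcal O_t=\{x\in\mathcal O:t\le\rho(x)<2t\}$.

**Theorem 3.8.** *There are $q_0>4$ and $q>3$, depending only on $\Lambda$ and $\Omega_s$, such that for every $g\in L^2(\Omega)$ the field $b=\operatorname{curl}K(u)g$ satisfies*

$$\|b\|_{L^s(\mathcal O_t)}\le ct^{\alpha-1+3/s}\|g\|,\qquad t>0,\quad2\le s\le q_0,\tag{3.13}$$

$$\|b\|_{L^q(\mathcal O)}+\|r^{1/2}\tilde\nabla b\|_{L^2(\mathcal O)}\le c\|g\|.\tag{3.14}$$

*Proof.* Fix $\lambda>1/2$ smaller than all the $\lambda_\omega$, and choose $4<q_0<q_1<\min\{6,2/(1-\lambda)\}$. For $x\in\mathcal O$, let $\mathbb B^x=\mathbb B_{c_0\rho(x)}(x)$.

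Suppose first that $z$ is $A$-harmonic in a ball $\mathbb B_{2t}\subset\mathbb B^x$. We claim that

$$|\nabla z(\xi)|\le\frac ct\Big(1+\frac t{r(\xi)}\Big)^{1-\lambda}\operatorname*{osc}_{\mathbb B_{3t/2}}z\qquad\text{for almost all }\xi\in\mathbb B_t.$$

If $r(\xi)\ge t/8$, this follows from Lemma 3.2(b). Otherwise, apply Theorem 3.7 at the edge point nearest to $\xi$, with the radii $2r(\xi)$ and $t/4$, and then apply Lemma 3.2(b) in $\mathbb B_{c_0r(\xi)}(\xi)$.

Since $q_1(1-\lambda)<2$, integration of this bound, (2.3), and Poincaré's inequality give

$$[\nabla z]_{q_1,\mathbb B_t}\le c[\nabla z]_{2,\mathbb B_{2t}}.\tag{3.15}$$

We now use the real-variable theorem of Caffarelli and Peral [4] (see also Shen [19, section 3]). If (3.15) holds for all $A$-harmonic functions on all balls $\mathbb B_{2t}\subset\mathbb B^x$, and if $2<q_0<q_1$, then every solution of $\operatorname{div}(A(\nabla z+k))=0$ in $\mathbb B^x$ satisfies

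$$[\nabla z]_{q_0,\frac12\mathbb B^x}\le c\big([\nabla z]_{2,\mathbb B^x}+[k]_{q_0,\mathbb B^x}\big).\tag{3.16}$$

By (2.1), $j=\operatorname{curl}(Nb)$ is the divergence-free part of $g$, and $\|b\|+\|j\|\le c\|g\|$. On $\mathbb B_{2t_0}(x)$, choose $k$ with $\operatorname{curl}k=j$ and $\|k\|_{H^1}\le c\|g\|$. Then $Nb=\nabla z+k$, and $\operatorname{div}(A(\nabla z+k))=0$. Estimate (2.3) and the embedding $H^1\hookrightarrow L^6$ give

$$[\nabla z]_{2,\mathbb B^x}\le c\rho(x)^{\alpha-1}\|g\|,\qquad[k]_{q_0,\mathbb B^x}\le c\rho(x)^{-1/2}\|g\|.$$

As $\alpha<1/2$, (3.16) yields $[b]_{q_0,\frac12\mathbb B^x}\le c\rho(x)^{\alpha-1}\|g\|$. A bounded number of these balls covers $\mathcal O_t$, so (3.13) follows from Hölder's inequality.

Choose $3<q<\min\{4,3/(1-\alpha)\}$. Summing (3.13) over dyadic $t$ gives the $L^q$-bound. Since $q_0/(q_0-2)<2$, Hölder's inequality also gives $\int_{\mathcal O_t}r^{-1}|b|^2\le ct^{2\alpha}\|g\|^2$, and hence $\|r^{-1/2}b\|\le c\|g\|$. Lemma 3.2(c), applied on a Whitney covering by balls $\mathbb B_{c_0r(x)}(x)$, now gives the gradient bound. ∎

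## 4. Second-order analysis of (P)

### 4.1. Twice differentiability

**Theorem 4.1.** *The maps $S:U\to L^2(\Omega)$ and $f:U\to\mathbb R$ are twice continuously Fréchet differentiable. With $K=K(u)$ and $p$ as in (2.2),*

$$f''(u)[v,w]=\kappa(v,w)+(Kv,Kw)-\int_{\Omega_s}D^2F(B)[\operatorname{curl}Kv,\operatorname{curl}Kw]\cdot\operatorname{curl}p\,dx.\tag{4.1}$$

*The Hessian of $f$ is a compact perturbation of $\kappa I$.*

*Proof.* The map $u\mapsto N(u)$ is Lipschitz into $L^2$ and bounded in $L^\infty$. It is thus continuous into $L^s$ for all $s<\infty$, and it is constant outside $\Omega_s$. Subtracting the equations (2.1) for $u$ and $u'$ and using (3.14), we obtain

$$\|\operatorname{curl}(K(u')-K(u))g\|\le\Lambda\|(N(u')-N(u))\operatorname{curl}K(u)g\|\le c\|N(u')-N(u)\|_{L^{2q/(q-2)}}\|g\|.$$

Fix $s\in(3,q)$. Interpolation with (3.14) shows that $u\mapsto\operatorname{curl}K(u)$ is also continuous with values in $\mathcal L(L^2(\Omega),L^s(\Omega_s))$. The weak differentiability recalled in section 2 gives

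$$S(u+v)-S(u)=\int_0^1K(u+tv)v\,dt.$$

Consequently, $S:U\to Z$ and $B:U\to L^s(\Omega_s)$ are of class $C^1$, and $S'(u)=K(u)|_U$.

Since $D^2F$ is bounded and continuous and $s>3$, the superposition operator generated by $DF$ is $C^1$ from $L^s(\Omega_s)$ to $L^3(\Omega_s)$. Thus $N:U\to L^3(\Omega_s)$ is $C^1$, with $N'(u)v=D^2F(B)[\operatorname{curl}K(u)v]$. For $g,g'\in L^2(\Omega)$, (2.1) gives

$$\big((K(u')-K(u))g,g'\big)=-\int_{\Omega_s}(N(u')-N(u))\operatorname{curl}K(u')g\cdot\operatorname{curl}K(u)g'\,dx.$$

The first factor is continuously differentiable in $L^3(\Omega_s)$. The other two are continuous in $L^3(\Omega_s)$, uniformly for $\|g\|,\|g'\|\le1$. By Hölder's inequality, $K:U\to\mathcal L(L^2(\Omega))$ is $C^1$, and

$$\big((K'(u)v)g,g'\big)=-\int_{\Omega_s}(N'(u)v)\operatorname{curl}K(u)g\cdot\operatorname{curl}K(u)g'\,dx.$$

Hence $S$ and $f$ are $C^2$, and the chain rule gives (4.1).

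Finally, let $v_i\rightharpoonup0$ in $U$. Then $Kv_i\to0$ in $L^2(\Omega)$, and $\|\operatorname{curl}Kv_i\|^2\le\Lambda(v_i,Kv_i)\to0$. By (3.14), $\operatorname{curl}Kv_i\to0$ in $L^3(\Omega_s)$. The last two terms of (4.1) therefore define a compact operator. ∎

### 4.2. Optimality conditions

**Theorem 4.2.** *If $\bar u$ is locally optimal, then $\nabla f(\bar u)=0$ and $f''(\bar u)[v,v]\ge0$ for all $v\in U$. Moreover, the following are equivalent:*

(a) *$\nabla f(\bar u)=0$ and $f''(\bar u)[v,v]>0$ for all $v\in U\setminus\{0\}$;*

(b) *there is $\gamma>0$ such that $f(u)\ge f(\bar u)+\gamma\|u-\bar u\|^2$ for all $u$ in an $L^2$-neighborhood of $\bar u$ in $U$.*

*Proof.* The necessary conditions and the implication (b)⇒(a) follow from Taylor's formula. The Hessian is self-adjoint and is a compact perturbation of $\kappa I$. Its spectrum outside $\{\kappa\}$ thus consists of eigenvalues that can accumulate only at $\kappa$. Under (a), the Hessian is therefore coercive, and Taylor's formula gives (b). ∎

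We call a control satisfying (a) *nondegenerate*.

**Theorem 4.3.** *Fix $\kappa>0$. The set $\mathcal Y$ of desired states for which* (P) *has exactly one optimal control, and this control is nondegenerate, is open and dense in $L^2(\Omega)$.*

*Proof.* Optimal controls exist by [22, Theorem 3.3] and satisfy $\kappa\|u\|^2\le\|y_d\|^2$. If $y_{d,i}\to y_d$, the associated adjoint states are bounded in $Z$. By (2.2), the associated optimal controls are relatively compact in $U$, and their limit points are optimal for $y_d$. Together with the implicit function theorem, this shows that $\mathcal Y$ is open.

The map $\Psi(u,y_d)=\nabla f(u)$ is $C^1$, and $D_u\Psi$ is Fredholm of index zero. If $v\in U$ and $K(u)v=0$, then $v$ is orthogonal to $Z$ and to gradients, so $v=0$. Hence $D_{y_d}\Psi=-PK(u)$ has dense range. The range of $D\Psi$ is dense and contains a closed subspace of finite codimension, so $D\Psi$ is onto.

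It follows that $\Psi^{-1}(0)$ is a separable $C^1$-manifold and that its projection onto the variable $y_d$ is Fredholm of index zero. By the Sard–Smale theorem [20], which requires only $C^1$-regularity at index zero, the regular values are dense. For a regular value $y_d$, the Hessian is invertible at every stationary point.

For such a $y_d$, there are finitely many optimal controls $u_1,\dots,u_n$, and all are nondegenerate. They extend to $C^1$-branches of nondegenerate local minimizers. By the compactness noted above, these branches contain all optimal controls for nearby desired states. The cost along the $i$th branch has gradient $y_d-S(u_i)$ at $y_d$. These gradients are distinct, because (1.1) determines $u$ from $y$. Choose a direction in which the $n$ directional derivatives are pairwise different. Every sufficiently small nonzero displacement of $y_d$ in this direction leaves exactly one optimal branch and thus leads into $\mathcal Y$. ∎

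## 5. Finite element analysis

### 5.1. Discretization

We use the scheme of [22, section 5] on shape-regular, quasi-uniform tetrahedral meshes that resolve both $\Omega_c$ and $\Omega_s$. Let $V_h\subset H_0(\operatorname{curl})$ be the lowest order Nédélec space, and let $Z_h$ be its discretely divergence-free subspace. Let $U_h$ consist of the lowest order Nédélec fields on $\Omega_c$ that are orthogonal to the gradients of all continuous piecewise linear functions. Problem $(\mathrm P_h)$ minimizes the cost in (P) over $(y_h,u_h)\in Z_h\times U_h$ subject to

$$(F(x,\operatorname{curl}y_h),\operatorname{curl}v_h)=(u_h,v_h)\qquad\forall v_h\in V_h.$$

As in [22], fix $\epsilon\in(0,1/2]$ such that the following spaces embed into $H^{1/2+\epsilon}$: the space $H_0(\operatorname{curl})\cap H(\operatorname{div})$ on $\Omega$, and the space $H(\operatorname{curl})\cap H_0(\operatorname{div})$ on $\Omega$ and on $\Omega_c$. Such an $\epsilon$ exists, and $\epsilon=1/2$ is admissible if both domains are convex [1]. It does not depend on the iron. Set

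$$\delta_h=h^{1/2+\epsilon}+h|\log h|^{1/2}.$$

We need two standard tools. First, let $\mathcal N_h$ and $\Pi_h$ be the Nédélec and Raviart–Thomas interpolants. If $v\in H^{1/2+\epsilon}$ and $w=\operatorname{curl}v\in L^3$, then $\Pi_hw=\operatorname{curl}\mathcal N_hv$, and on each element $T$,

$$\|w-\Pi_hw\|_{L^2(T)}\le ch^{1/2}\inf_{\xi\in\mathbb R^3}\|w-\xi\|_{L^3(T)};\tag{5.1}$$

see [18, Chapter 5] and [3, section 2.5].

Second, for $v_h\in Z_h$ let $v^h\in Z$ be its divergence-free part. Then, for $v_h\in Z_h$ and $u_h\in U_h$,

$$\|v_h-v^h\|\le ch^{1/2+\epsilon}\|\operatorname{curl}v_h\|,\qquad\|u_h-Pu_h\|\le ch^{1/2+\epsilon}\|u_h\|_{H(\operatorname{curl};\Omega_c)};\tag{5.2}$$

see [13, Lemma 4.5] and [18, Lemma 7.6]. With the full norm on the right, the second estimate does not require $\Omega_c$ to be simply connected. Indeed, $u_h-\mathcal N_hPu_h$ is a discrete gradient, so $\|Pu_h-u_h\|\le\|Pu_h-\mathcal N_hPu_h\|$, and the interpolation estimate for fields with piecewise constant curl applies.

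### 5.2. Error estimate

**Theorem 5.1.** *Let $(\bar y_h,\bar u_h)$ be solutions of $(\mathrm P_h)$ such that $\bar u_h$ converges in $L^2(\Omega_c)$ to a nondegenerate optimal control $\bar u$. Then, for small $h$,*

$$\|\bar u-\bar u_h\|_{L^2(\Omega_c)}+\|S(\bar u)-\bar y_h\|_{H(\operatorname{curl})}\le c\big(h^{1/2+\epsilon}+h|\log h|^{1/2}\big).$$

*If $y_d\in\mathcal Y$, this holds for every family of solutions of $(\mathrm P_h)$.*

**Remark 5.2.** The hypothesis $B\in H(\operatorname{curl})$ in [22, Assumption 5.6] is not used. In our setting it would force $B=0$ in $\Omega_s$. Indeed, it gives $B\in H^1_{\rm loc}(\Omega)$, and the continuity of $H\times n$ then yields $(1-\hat\nu(|B|))B\times n=0$ on $\partial\Omega_s$. Hence $H$ is curl-free in $\Omega_s$ with zero tangential trace, and $\int_{\Omega_s}H\cdot B=\int_{\Omega_s}H\cdot\operatorname{curl}S(u)=0$.

The proof of Theorem 5.1 is prepared by three lemmas. The discrete controls are bounded in $H(\operatorname{curl};\Omega_c)$ by [22, (5.19)]. From now on, $h$ is small and

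$$u=P\bar u_h,\qquad B=B(u),\qquad B_h=\operatorname{curl}\bar y_h,\qquad N_h=DF(x,B_h).$$

The controls $u$ form a bounded subset of $U$, and $\|u-\bar u_h\|\le c\delta_h$ by (5.2).

**Lemma 5.3.** *Let $x_0$ be a vertex of $\Omega_s$, let $h\le t\le t_0/2$, and let $b=\operatorname{curl}K(u)g$. Then*

$$\|B-\Pi_hB\|\le c\delta_h,\qquad\|B-\Pi_hB\|_{L^2(\mathbb B_t(x_0))}\le c\delta_ht^{1/2},\qquad\|b-\Pi_hb\|\le ch^{1/2}\|g\|.$$

*Proof.* Let $\|g\|=1$. After multiplication by a cutoff function that vanishes near $\overline\Omega_s$, both $B$ and $b$ are bounded in $H(\operatorname{curl})\cap H_0(\operatorname{div})$. By (5.1), the elements not contained in $\mathcal O$ thus contribute $O(h^{1/2+\epsilon})$.

On elements $T\subset\mathcal O$, (3.1), (3.2), and (5.1) give

$$\|B-\Pi_hB\|_{L^2(T)}^2\le c\int_T\frac{h^2}{(h+r)^2}\,dx.$$

The integral of $(h+r)^{-2}$ over a ball of radius $2t$ is at most $ct|\log h|$. This proves the first two estimates.

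For $b$, the elements in $\mathcal O$ at distance at least $h$ from the edges contribute at most $ch\|r^{1/2}\tilde\nabla b\|^2_{L^2(\mathcal O)}\le ch$ to the squared error. By (5.1), it remains to bound $\sum_T\|b\|^2_{L^3(T)}$ over the elements within distance $h$ of the edges.

Only a bounded number of these lie within distance $h$ of a vertex, and (3.14) applies to them. For dyadic $t\ge h$, at most $ct/h$ of them have distance between $t$ and $2t$ from the vertices. By Hölder's inequality and (3.13), they contribute at most

$$ch^{1/2}(t/h)^{1/2}\|b\|^2_{L^4(\mathcal O_t\cup\mathcal O_{2t})}\le ct^{2\alpha}.$$

Summation over $t$ completes the proof. ∎

The next lemma shows that the error does not concentrate at the vertices. Its proof follows the compactness method of Avellaneda and Lin [2].

**Lemma 5.4.** *We have $\|S(u)-\bar y_h\|_{H(\operatorname{curl})}\le c\delta_h$. For every vertex $x_0$ of $\Omega_s$,*

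$$\|B-B_h\|_{L^2(\Omega\cap\mathbb B_t(x_0))}\le c\delta_ht^{1/2}\qquad\text{for }t\ge\delta_h.\tag{5.3}$$

*Proof.* With $\bar N=\int_0^1DF(x,B+s(B_h-B))\,ds$, the error equation reads

$$(\bar N(B-B_h),\operatorname{curl}v_h)=(u-\bar u_h,v_h)\qquad\forall v_h\in V_h.\tag{5.4}$$

Testing with the element $v_h\in Z_h$ whose curl is $\Pi_hB-B_h$ gives $\|B-B_h\|\le c\delta_h$. The first assertion then follows from (5.2) and the norm equivalence on $Z$.

Put $E(t)=t^{-1/2}\|B-B_h\|_{L^2(\mathbb B_t(x_0))}$. We claim that there are $\theta,\eta\in(0,1/2)$ such that, for $t\le t_0/2$,

$$\delta_h/\eta\le E(t)\le\eta t\quad\Longrightarrow\quad E(\theta t)\le E(t).\tag{5.5}$$

Let $N_\infty$ be any symmetric coefficient with ellipticity constant $\Lambda$, and let $w$ satisfy $\operatorname{div}w=0$, $\operatorname{curl}(N_\infty w)=0$, and $\|w\|_{L^2(\mathbb B_1)}\le1$. Writing $N_\infty w=\nabla z$ and using (2.3), we get

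$$\|w\|_{L^2(\mathbb B_\theta)}\le c(\Lambda)\theta^{1/2+\alpha}<\theta^{1/2}\tag{5.6}$$

for a small $\theta$, which we now fix.

Suppose that (5.5) fails along a sequence $\eta_i\to0$, with mesh sizes $h_i$ and radii $t_i$. Rescale $\mathbb B_{t_i}(x_0)$ to $\mathbb B_1$. The rescaled mesh size is at most $\eta_i^2$, and the rescaled error has $L^2$-norm at most $\eta_i$. By (3.2), the rescaled coefficients $N$ have a subsequence converging almost everywhere. Since $|\bar N-N|\le c|B-B_h|$, we may assume that the rescaled coefficients $\bar N_i$ converge almost everywhere to some $N_\infty$.

Let $w_i$ be the rescaled error, normalized in $L^2(\mathbb B_1)$. Let $\tilde w_i$ be the rescaled field $\Pi_hB-B_h$, divided by the same number. It is piecewise constant and divergence-free, and $\|w_i-\tilde w_i\|_{L^2(\mathbb B_1)}\le c\eta_i$ by Lemma 5.3. Write $\tilde w_i=\operatorname{curl}d_i$ with $d_i$ bounded in $H^1(\mathbb B_1)$. Along a subsequence, $d_i\rightharpoonup d$ in $H^1$, $d_i\to d$ in $L^2$, and $w_i\rightharpoonup w=\operatorname{curl}d$.

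The right-hand side of (5.4) vanishes for test functions supported in the ball. Testing with interpolants of smooth fields gives $\operatorname{curl}(N_\infty w)=0$. Next, let $0\le\zeta\in C_0^\infty(\mathbb B_1)$ and test with the Nédélec interpolant of $\zeta d_i$. The field $\operatorname{curl}(\zeta d_i)=\zeta\tilde w_i+\nabla\zeta\times d_i$ has an elementwise gradient that is bounded in $L^2$. By (5.1), its interpolation error tends to zero. Hence

$$\lim_{i\to\infty}\int\zeta\bar N_iw_i\cdot w_i=-\int N_\infty w\cdot(\nabla\zeta\times d)=\int\zeta N_\infty w\cdot w.$$

It follows that $\int\zeta\bar N_i(w_i-w)\cdot(w_i-w)\to0$, so $w_i\to w$ in $L^2(\mathbb B_\theta)$. The failure of (5.5) means that $\|w_i\|_{L^2(\mathbb B_\theta)}>\theta^{1/2}$. This contradicts (5.6) and proves (5.5).

Now choose $L\ge\theta^{-1/2}\eta^{-1}$, independent of $h$, with $E(t_0/2)\le L\delta_h$. Suppose that $E(t)\le L\delta_h$ and $t\ge L\delta_h/\eta$. If $E(t)\ge\delta_h/\eta$, then (5.5) applies. Otherwise, $E(\theta t)\le\theta^{-1/2}E(t)\le L\delta_h$. In both cases $E(\theta t)\le L\delta_h$. Induction and the monotonicity of the norm in $t$ give (5.3). ∎

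Define $K_hg\in Z_h$ by $(N_h\operatorname{curl}K_hg,\operatorname{curl}v_h)=(g,v_h)$ for all $v_h\in Z_h$.

**Lemma 5.5.** *We have $\|K(u)-K_h\|_{\mathcal L(L^2(\Omega))}\le c\delta_h$.*

*Proof.* For $\varphi\in H_0^1(\Omega)$, we have $K(u)\nabla\varphi=0$, and (5.2) gives $\|K_h\nabla\varphi\|\le c\delta_h\|\nabla\varphi\|$. Both operators are self-adjoint. It therefore suffices to estimate $((K(u)-K_h)g,g)$ for divergence-free $g$ with $\|g\|=1$. For such $g$, the two linearized equations hold for all test functions in $H_0(\operatorname{curl})$ and $V_h$, respectively.

Put $b=\operatorname{curl}K(u)g$, $e=b-\operatorname{curl}K_hg$, and $\Xi=N_h-N$. The two equations imply

$$(N_he,\operatorname{curl}v_h)=(\Xi b,\operatorname{curl}v_h)\qquad\forall v_h\in V_h,\tag{5.7}$$

$$((K(u)-K_h)g,g)=(N_he,e)+(\Xi b,b)-2(\Xi b,e).\tag{5.8}$$

The matrix $\Xi$ vanishes outside $\Omega_s$, and $|\Xi|\le c\min\{1,|B-B_h|\}$. For $t\ge\delta_h$, (5.3) and (3.13) give

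$$\int_{\mathcal O_t}|\Xi||b|^2\le c\delta_ht^{1/2}\|b\|^2_{L^4(\mathcal O_t)}\le c\delta_ht^{2\alpha}.$$

For $t<\delta_h$, the same integral is at most $ct^{1+2\alpha}\le c\delta_ht^{2\alpha}$. Summing over dyadic $t$, we obtain $|(\Xi b,b)|+\|\Xi b\|^2\le c\delta_h$. By (5.7) and Lemma 5.3,

$$\|e\|^2\le c\big(\|b-\Pi_hb\|^2+\|\Xi b\|^2\big)\le c\delta_h.$$

The assertion follows from (5.8). ∎

*Proof of Theorem 5.1.* Let $p=K(u)(S(u)-y_d)$ and $p_h=K_h(\bar y_h-y_d)$. By the discrete optimality system [22, Theorem 5.4], $\kappa\bar u_h+p_h$ is a gradient in $\Omega_c$. Applying $P$ gives $\kappa u+Pp_h=0$. By (2.2) and Lemmas 5.4 and 5.5,

$$\|\nabla f(u)\|=\|P(p-p_h)\|\le c\delta_h.$$

By Theorem 4.1 and nondegeneracy, $\nabla f$ is a $C^1$-diffeomorphism near $\bar u$, and it vanishes at $\bar u$. Since $u=P\bar u_h\to\bar u$, we conclude that $\|u-\bar u\|\le c\delta_h$. The estimate now follows from $\|u-\bar u_h\|\le c\delta_h$, Lemma 5.4, and the Lipschitz continuity of $S$.

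If $y_d\in\mathcal Y$, the optimal control is unique. Every family of discrete optimal controls then converges to it by [22, Theorem 5.5]. ∎

## 6. A counterexample

We finally show that Theorem 4.1 can fail if two iron wedges meet along an edge. Let

$$\Omega=(-3,3)^3,\qquad\Omega_s=\big((0,1)^2\cup(-1,0)^2\big)\times(-\tfrac12,\tfrac12),\qquad\hat\nu(s)=1-(1-\mu_1^{-1})e^{-s^2},$$

with $\mu_1>1$, and let $\Omega_c$ be any cube whose closure lies in $\Omega\setminus\overline\Omega_s$. Assumption 2.2 holds, and the first-order theory of [22] applies.

**Theorem 6.1.** *If $\mu_1>7+4\sqrt3$, there is $u\in U$ such that $t^{-2}(S(tu)-tS'(0)u,u)$ is unbounded as $t\downarrow0$. In particular, $S$ is not twice Fréchet differentiable at $0$, and neither is $f$ for $y_d=\chi_{\Omega_c}u$.*

*Proof.* Suppose that the quotient is bounded for every $u\in U$. Put $\nu_*=\nu(\cdot,0)$, $\mu_*=1/\nu_*$, $b=\operatorname{curl}K(0)u$, and $B_t=B(tu)$. Subtract the linearized equation from the state equation and test with $S(tu)$. This gives

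$$t\,(tK(0)u-S(tu),u)=\int_\Omega\nu_*|B_t-tb|^2+\int_{\Omega_s}\big(\hat\nu(|B_t|)-\hat\nu(0)\big)|B_t|^2\ge c\,\big|\{x\in\Omega_s:t|b|\ge2\}\big|.$$

The left-hand side is $O(t^3)$, so $b\in L^s(\Omega_s)$ for every $s<3$.

In the cylinder $Q=\mathbb D_{1/4}\times(-\frac14,\frac14)$, write $\nu_*b=\nabla z_u$. Then $\operatorname{div}(\mu_*\nabla z_u)=0$, that is, $\Delta z_u=-\operatorname{div}((\mu_*-1)\nabla z_u)$. Hence $\nabla z_u\in L^s_{\rm loc}(Q)$ for every $s<3$.

We compare this with Kellogg's singular solution [14]. Define $\lambda\in(0,1)$ by $\cot^2(\lambda\pi/4)=\mu_1$. Our hypothesis is equivalent to $\lambda<1/3$. Set

$$\Phi(\vartheta)=\begin{cases}\cos\lambda(\vartheta-\pi/4),&0\le\vartheta\le\pi/2,\\ \sqrt{\mu_1}\,\sin\lambda(3\pi/4-\vartheta),&\pi/2\le\vartheta\le\pi,\end{cases}\qquad\Phi(\vartheta+\pi)=-\Phi(\vartheta).$$

Then $-(\mu_*\Phi')'=\lambda^2\mu_*\Phi$. In cylindrical coordinates $(r,\vartheta,x_3)$, the function $z_*=r^\lambda\Phi(\vartheta)$ is thus $\mu_*$-harmonic in $Q$.

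Fix $\zeta\in C_0^\infty(-\frac18,\frac18)$ with integral $1$. For a $\mu_*$-harmonic function $z\in H^1(Q)$, put $\phi(r)=\iint z\mu_*\Phi\zeta\,d\vartheta\,dx_3$. It satisfies

$$\phi''+r^{-1}\phi'-\lambda^2r^{-2}\phi=-\iint z\mu_*\Phi\zeta''\,d\vartheta\,dx_3.$$

Since $\int\mu_*\Phi\,d\vartheta=0$, (2.3) bounds both $\phi$ and the right-hand side by $c\|\nabla z\|_{L^2(Q)}$ for $r\le1/8$. Variation of constants gives $\phi(r)=\ell(z)r^\lambda+O(r^2)$, where $\ell$ is linear and $|\ell(z)|\le c\|\nabla z\|_{L^2(Q)}$. Clearly $\ell(z_*)\ne0$. On the other hand, Morrey's embedding in the plane shows that $\int z_u\zeta\,dx_3$ is locally Hölder continuous with every exponent below $1/3$. Therefore $\ell(z_u)=0$ for all $u\in U$.

To reach a contradiction, we show that $\nabla z_*$ lies in the $L^2(Q)$-closure of $\{\nabla z_u:u\in U\}$. We use the duality argument of Lax [16]. Let $g\in L^2(Q)$, extended by zero, be orthogonal to all $\nabla z_u$. Let $w\in Z$ solve $\operatorname{curl}(\nu_*(\operatorname{curl}w-g))=0$, and put $d=\operatorname{curl}w$. Then

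$$(u,w)=(\nu_*b,d)=(\nu_*b,g)=0\qquad\forall u\in U,$$

so $d=0$ in $\Omega_c$. The field $d$ is harmonic in the connected set $\Omega\setminus(\overline\Omega_s\cup\overline Q)$ and hence vanishes there. Its normal and tangential traces from the iron then vanish on the faces outside $\overline Q$. Thus $d$ extends harmonically by zero across these faces, and $d=0$ in all of $\Omega\setminus\overline Q$.

It follows that $\nu_*(d-g)=\nabla\varphi$ with $\varphi\in H_0^1(Q)$, and that $d$ is divergence-free in $Q$ with zero normal trace. Consequently,

$$\int_Qg\cdot\nabla z_*=\int_Qd\cdot\nabla z_*-\int_Q\mu_*\nabla\varphi\cdot\nabla z_*=0.$$

This proves the closure property. By the continuity of $\ell$, we get $\ell(z_*)=0$, a contradiction. ∎

## Appendix

*Proof of Lemma 3.2.* Since (3.1) is scale invariant, we may take $t=1$. All estimates below are interior estimates. Write $H=\nabla\phi$, so that $\operatorname{div}a(x,\nabla\phi)=0$.

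(a) The difference quotients of $\phi$ in the direction $e$ solve linear equations with ellipticity constant $\Lambda$. Caccioppoli's inequality gives $H\cdot e\in H^1_{\rm loc}$. Hence $\partial_eB=A\nabla(H\cdot e)$, and this field is divergence-free.

(b) Let the interface, if there is one, be a plane $x_3=\text{const}$. By (a), $H_1$ and $H_2$ are $A$-harmonic. By (2.3) and (3.1), $[\nabla H_i]_{2,\mathbb B_s}\le cs^{\alpha-1}$ on interior balls for $i=1,2$. The relations

$$\partial_iB=A\nabla H_i\quad(i=1,2),\qquad\partial_3B_3=-\partial_1B_1-\partial_2B_2$$

show that $X=(H_1,H_2,B_3)$ satisfies $|\nabla X|\le c(|\nabla H_1|+|\nabla H_2|)$. By Morrey's growth lemma, the $C^\alpha$-seminorm of $X$ is bounded. In each material, the map $\xi\mapsto(\xi_1,\xi_2,a_3(x,\xi))$ is bi-Lipschitz. Thus $H$ has a bounded piecewise $C^\alpha$-seminorm, and $A=Da(x,H)$ is bounded in the piecewise $C^\alpha$-norm.

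For elliptic coefficients that are Hölder continuous on both sides of a plane, the interior $L^\infty$-norm of the gradient of a solution is bounded by its $L^2$-norm [17, Theorem 1.1]. This gives the estimate for $z$. Applied to $H_i-(H_i)_{\mathbb B_1}$, $i=1,2$, it bounds $\nabla X$ and hence $\tilde\nabla H$.

(c) Write $w=Nb=\nabla z+k$ with $\|k\|_{H^1}\le c\|j\|_{L^2}$. By (b), $A$ is Lipschitz in $x_1$ and $x_2$. Tangential difference quotients in $\operatorname{div}(A(\nabla z+k))=0$ bound $\partial_iw$ and $\partial_ib$, $i=1,2$, in $L^2$ by $c(\|b\|_{L^2}+\|j\|_{L^2})$. The equations $\operatorname{curl}w=j$ and $\operatorname{div}b=0$ give the same bound for $\partial_3w_1$, $\partial_3w_2$, and $\partial_3b_3$. Finally, $b$ is the product of $(w_1,w_2,b_3)$ with a bounded, piecewise Lipschitz matrix. This proves the estimate. ∎
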